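# The Oracle Complexity of Identifying the Degenerate Set of a Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many systems of equations must be solved to identify the degenerate set of a linear complementarity problem. The data lie in a small neighborhood of a known problem that has a nonzero R-regular solution with $b$ degenerate indices. An algorithm may be randomized and works in exact arithmetic. It accesses the matrix $M$ only through an oracle that solves any continuously differentiable system of $n$ equations in $\xi$ and $M\xi$ (or $M^T\xi$), provided that the solution is unique and nonsingular. We prove that, as $b\to\infty$, $(1/2+o(1))b$ calls are necessary and sufficient in the worst case. The same number is necessary and sufficient for computing the solution, and for deciding whether it is degenerate. For systems with $p$ unknown vectors the lower bound is asymptotically $b/(2p)$, or $b/(4p)$ if $M$ is known to be symmetric, while $\lceil (b+1)/p\rceil$ calls suffice. The results concern exact identification, with no lower bound assumed on the nonzero components of the solution.**

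***Index Terms*— complementarity problem; degenerate solution; active-set identification; semismooth and smoothing methods; randomized algorithm; lower bound**

## I. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

When $F(x)=Mx+q$, we write LCP$(M,q)$. A solution $x^*$ determines three index sets:

$$\alpha=\{i\mid x_i^*>0\},\qquad \beta=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \chi=\{i\mid F_i(x^*)>0\}.$$

*Definition 1:* The set $\beta$ is the *degenerate set* of $x^*$. The solution is *degenerate* when $\beta\ne\emptyset$.

Smooth reformulations of (1), such as that of [1], are singular at a degenerate solution. Practical methods therefore replace (1) by a sequence of regular systems: generalized Newton equations, reduced active-set systems, or smoothed equations. Yu [2] builds a semismooth method on the observation that the problem can be reduced if $\beta$ becomes known before $x^*$ does. Under R-regularity, the estimate of $\beta$ used there is eventually correct. Other results on eventual identification appear in [3], [4], [5], [6], and a finite termination result in [7].

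Such guarantees take effect once the error is small relative to the nonzero components of the solution. They leave two questions open. How many systems does identification require when these components may be arbitrarily small? Can $\beta$ be found sooner than $x^*$?

Slow behavior is known for particular methods, including log-barrier methods [8], primal-dual active-set strategies [9] and the Gauss–Southwell pivot rule [10]. Lower bounds for all randomized algorithms are known when the oracle returns matrix-vector products [11], [12], [13]. The hard problems in [11], [12], [13] are problems of linear algebra, and a linear system costs only one call to the oracle considered here. To our knowledge, no published lower bound for identification covers arbitrary randomized methods that solve linear systems, or methods that solve nonlinear ones.

In this paper we answer both questions near every LCP with a nonzero R-regular solution. Let $b$ be the number of degenerate indices of that solution. We allow the exact solution of arbitrary $C^1$ systems that are uniquely solvable and nonsingular. For fixed $\delta>0$ and large $b$, an algorithm that solves at most $(1-\delta)b/2$ systems of $n$ equations has an exponentially small chance of finding $\beta$ on some nearby problem. Conversely, in a small enough neighborhood, $1+(1+\delta)b/2$ linear active-set systems find $x^*$ with probability exponentially close to one. To leading order, identifying $\beta$ is therefore as costly in the worst case as solving the problem, and nonlinear systems are no more useful than linear ones. Only calls involving the unknown matrix are counted.

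The proof makes the degenerate indices nondegenerate one at a time, in random order, with random signs and at rapidly decreasing scales. A transversality condition tells us when the next change can be hidden from the algorithm. When it fails, a random change increases one of two ranks with probability about one half, and these ranks are bounded in terms of the number of queries. The use of a random input follows Yao [14], and modifying a matrix without changing earlier answers goes back to Nemirovsky and Yudin [15]. Ranks of derivatives were used by Abelson [16] to bound the information in smooth messages.

Section II collects preliminary facts. Section III defines the class of algorithms and proves the upper bounds. Section IV studies inputs that an algorithm cannot distinguish, and Section V proves the lower bound. Applications are given in Section VI.

## II. Preliminary

We put $w=Mx+q$ and $z=(x,w)\in\mathbb R^{2n}$. For $1\le i\le n$, the indices $i$ and $n+i$ are called *partners*. Thus $x$ solves LCP$(M,q)$ exactly when $z\ge0$ and the support of $z$ contains no two partners. The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm, and $e_j$ is a coordinate vector.

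*Definition 2:* A solution of LCP$(M,q)$ is *R-regular* if $M_{\alpha\alpha}$ is nonsingular and all principal minors of $M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$ are positive.

Throughout the paper we fix a reference problem $(\bar M,\bar q)$ with an R-regular solution $\bar x\ne0$. Its index sets are $\bar\alpha,\bar\beta,\bar\chi$, and

$$b=|\bar\beta|,\qquad \bar z=(\bar x,\bar M\bar x+\bar q).$$

The matrices range over a space $\mathcal S$ containing $\bar M$. There are two cases:

- In the *general case*, $\mathcal S=\mathbb R^{n\times n}$, and we set $s=1$.
- In the *symmetric case*, $\mathcal S$ is the space of symmetric matrices, and we set $s=2$.

*Proposition 3:* ([17]) There are open neighborhoods $\mathcal N_0\subseteq\mathcal S\times\mathbb R^n$ of $(\bar M,\bar q)$ and $V$ of $\bar x$ such that every problem in $\mathcal N_0$ has exactly one solution in $V$. The corresponding vector $z(M,q)$ is Lipschitz continuous on $\mathcal N_0$.

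From now on, "the solution" means the solution in $V$, and $\mathcal N\subseteq\mathcal N_0$ is an open neighborhood of $(\bar M,\bar q)$.

Call $M$ *generic* if all its square submatrices are nonsingular. Null sets of a manifold are defined through charts.

*Proposition 4:* (a) Almost every $M\in\mathcal S$ is generic. If $M$ is generic and $v\ne0$, each of the vectors $(Mv,v)$ and $(M^Tv,v)$ has at most $n-1$ zero entries.

(b) The derivative of a $C^1$ map from a manifold to a Euclidean space vanishes almost everywhere on the zero set of the map.

*Proof:* Each minor is a nonzero polynomial on $\mathcal S$, as the Hilbert matrix shows. For generic $M$, any $n$ of the rows of $M$ and the identity matrix are independent, and likewise for $M^T$. This proves (a). Near a zero with nonzero derivative, the zero set lies in a $C^1$ hypersurface. This proves (b). □

## III. Description of the Algorithms

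*Definition 5:* A *query of width $p$* consists of a choice $M_i\in\{M,M^T\}$ for $i=1,\dots,p$, and a $C^1$ map $G$ from an open subset of $\mathbb R^{2pn}$ to $\mathbb R^{pn}$. It is *regular* at $M$ if the system

$$G(\xi_1,\dots,\xi_p,M_1\xi_1,\dots,M_p\xi_p)=0 \tag{2}$$

has exactly one solution $(\xi_1,\dots,\xi_p)$, and its Jacobian with respect to these unknowns is nonsingular there. The *answer* is the list of all vectors $\xi_i$ and $M_i\xi_i$.

*Definition 6:* A *$(k,p)$-algorithm on $\mathcal N$* knows $\bar M,\bar q,\bar x$ and $\mathcal N$. On input $(M,q)\in\mathcal N$, it receives $q$ and a random real seed, makes $k$ queries of width $p$, and returns an output. Each query, and the output, is a function of the seed, $q$ and the preceding answers. For every input and seed, every query must be regular. The answers and the output are assumed to be Borel functions of the input and the seed.

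No other restriction is placed on the computation. Fewer or narrower queries can be padded with equations $\xi_i=0$.

The following operations are queries whenever they are regular.

- An evaluation of $F$, a product with $M^T$, or a Newton system $Hd=r$ with $H=D_a+D_bM$ and known diagonal matrices $D_a,D_b$ has width one.
- A system $(H^TH+\mu I)d=r$ has width two. Take $\xi_1=d$ and $\xi_2=D_bH\xi_1$, so that $H^THd=D_aH\xi_1+M^T\xi_2$. The same applies to its principal subsystems.
- The entire nonlinear smoothed system
$$\sqrt{\xi_i^2+(M\xi+q)_i^2+2\mu^2}-\xi_i-(M\xi+q)_i=0,\qquad i=1,\dots,n, \tag{3}$$
in a single vector $\xi\in\mathbb R^n$, with $\mu>0$, has width one.

Neither smoothness nor nonsingularity can be dropped from Definition 5. The piecewise linear system $\min(\xi,M\xi+q)=0$ on $V$ would give the solution in one call. So would the smooth but possibly singular system of [1].

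We now describe an algorithm that will turn out to be asymptotically optimal for $p=s=1$. A *basis* is a set $\sigma\subseteq\{1,\dots,2n\}$ that contains the support of $\bar z$ and exactly one index from each pair of partners. Its *basic solution* $z^\sigma=(x^\sigma,w^\sigma)$ is defined by

$$w^\sigma=Mx^\sigma+q,\qquad z^\sigma_j=0\quad(j\notin\sigma). \tag{4}$$

By R-regularity, all systems (4) are nonsingular near $\bar M$. Each is a query of width one.

**Algorithm 3.1**

*Step 0.* Choose a basis $\sigma$ uniformly at random.

*Step 1.* Solve (4). If $z^\sigma\ge0$, return $z^\sigma$.

*Step 2.* Set $\hat q=w^\sigma-\bar Mx^\sigma$ and compute $\hat z=z(\bar M,\hat q)$.

*Step 3.* Let $j$ be the first index outside $\sigma$ that maximizes $\hat z_j$ among such indices. Replace its partner by $j$ in $\sigma$, and go to Step 1.

Step 2 solves a complementarity problem with known data, so it needs no query. The idea of reading one correct sign from a largest component is familiar from absolute value equations; see [18], [10].

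*Theorem 7:* If $\mathcal N$ is small enough, Algorithm 3.1 returns $z(M,q)$ for every $(M,q)\in\mathcal N$. For each $\delta>0$, it uses at most $1+(1+\delta)b/2$ queries with probability at least $1-e^{-\delta^2b/2}$.

*Proof:* Write $z^*=(x^*,w^*)=z(M,q)$. As $\mathcal N$ shrinks, $z^*$ and all $z^\sigma$ tend to $\bar z$. We may thus assume that $x^\sigma\in V$, so that $z^\sigma\ge0$ if and only if $z^\sigma=z^*$. This holds exactly when the set $D=\{j\notin\sigma\mid z_j^*>0\}$ is empty.

Suppose that $D\ne\emptyset$, and let $\mu=\max_{j\notin\sigma}z_j^*$. Nonsingularity of (4) gives $\|z^\sigma-z^*\|\le C_1\mu$, with $C_1$ uniform near the reference problem. Put $q^*=w^*-\bar Mx^*$. For small $\mathcal N$, both $(\bar M,q^*)$ and $(\bar M,\hat q)$ lie in $\mathcal N_0$, and

$$z^*=z(\bar M,q^*),\qquad \hat q-q^*=(M-\bar M)(x^\sigma-x^*).$$

With the Lipschitz constant $C_2$ of Proposition 3, we obtain, for small $\mathcal N$,

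$$\|\hat z-z^*\|\le C_1C_2\|M-\bar M\|\,\mu<\mu/2.$$

Hence Step 3 selects an index of $D$. Its partner has value zero in $z^*$, so $|D|$ decreases by one.

The number of queries is therefore one more than the initial value of $|D|$. That value is binomial, with at most $b$ trials and success probability $1/2$. Hoeffding's inequality completes the proof. □

*Proposition 8:* If $\mathcal N$ is small enough, a deterministic algorithm finds $z(M,q)$ with $\lceil(b+1)/p\rceil$ queries of width $p$.

*Proof:* By continuity, the solution lies in the affine set

$$\{(x,Mx+q)\mid x_{\bar\chi}=0,\ (Mx+q)_{\bar\alpha}=0\}.$$

This set is parametrized by $x_{\bar\beta}$. One nonsingular linear system gives its point with $x_{\bar\beta}=0$, and $b$ more give its directions. These systems can be grouped $p$ at a time. The solution is the only nonnegative complementary point of the set with $x\in V$. □

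## IV. Inputs with the Same History

In this section we fix a $(k,p)$-algorithm on $\mathcal N$ and a value of its seed. The *history at time $t$* consists of $q$ and the first $t$ answers.

In the general case, let $R_t$ be the span of the vectors $\xi_i$ in these answers that were multiplied by $M$. Let $L_t$ be the span of those multiplied by $M^T$. In the symmetric case, let $R_t=L_t$ be the span of all of them. Put

$$\mathcal E_t=\{E\in\mathcal S\mid ER_t=0,\ E^TL_t=0\}.$$

The dimension of $\mathcal E_t$ depends only on $\dim R_t$ and $\dim L_t$.

*Lemma 9:* (a) The inputs with the same history at time $t$ as $(M,q)$ are exactly the pairs $(M+E,q)\in\mathcal N$ with $E\in\mathcal E_t$.

(b) For $t<k$, the next answer is a $C^1$ function $\varphi$ of the matrix on this set. At each point, the kernel of its derivative is the space $\mathcal E_{t+1}$ belonging to that point.

(c) If $x\notin R_t$, then $\{Ex\mid E\in\mathcal E_t\}=L_t^\perp$.

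*Proof:* Equal histories imply $E\in\mathcal E_t$, since the answers include the products. Conversely, if $E\in\mathcal E_t$, each old answer still solves its system. Uniqueness and induction on time give (a).

The next query is the same throughout this set. By regularity and the implicit function theorem, $\varphi$ is $C^1$. By (a), it is constant along $\mathcal E_{t+1}$. If its derivative in a direction $E\in\mathcal E_t$ vanishes, then the derivatives of both $\xi_i$ and $M_i\xi_i$ vanish. Hence $E\xi_i=0$ or $E^T\xi_i=0$, according to the choice of $M_i$. This proves (b).

For (c), every $Ex$ is orthogonal to $L_t$. Given $h\perp L_t$, choose $y\perp R_t$ with $y^Tx=1$. Take $E=hy^T$ in the general case, and $E=hy^T+yh^T-(h^Tx)yy^T$ in the symmetric case. Then $E\in\mathcal E_t$ and $Ex=h$. □

We shall parametrize inputs by points $\theta=(M,z)=(M,x,w)$. The input belonging to $\theta$ is $(M,w-Mx)$. Choose an open ball $\mathcal B\subseteq\mathcal S$ around $\bar M$ and a number $r>0$ so small that every point of

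$$X=\mathcal B\times\{z\mid\|z-\bar z\|<r\}$$

has its input in $\mathcal N$, has $x\in V$, and has $z_j>0$ whenever $\bar z_j>0$. In particular, $x\ne0$ on $X$.

A *pattern* is a set $U\subseteq\{1,\dots,2n\}$ that contains the support of $\bar z$ and no two partners. Let $J=J(U)$ consist of the indices $j$ such that neither $j$ nor its partner belongs to $U$. Thus $|J|=2(n-|U|)$. We abbreviate $U\cup\{j\}$ to $U+j$, write $\zeta=z_J$, and set

$$X_U=\{\theta\in X\mid z_j=0\text{ for }j\notin U\cup J\},\qquad X_U^0=\{\theta\in X_U\mid\zeta=0\}.$$

At each point of $X$, define linear maps from $\mathbb R^n$ to $\mathbb R^U$ by

$$A_Uy=(M^Ty,\,y)_U,\qquad B_Uy=(My,\,y)_U.$$

*Definition 10:* A point $\theta\in X$ is *transversal for $U$ at time $t$* if $x\notin R_t$ and $A_U$ is injective on $L_t$. Its *depth* $d(\theta,U)$ is the largest such $t\le k$. A *$t$-leaf* is a nonempty set consisting of all $\theta\in X_U$ that have a prescribed history at time $t$ and satisfy $d(\theta,U)\ge t$.

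Every point is transversal at time $0$. Transversality is preserved when $t$ decreases or $U$ grows.

*Lemma 11:* A $t$-leaf $W$ is a smooth manifold of dimension $\dim\mathcal E_t+|U|+|J|-n$, with tangent space

$$\{(E,\dot z)\mid E\in\mathcal E_t,\ \operatorname{supp}\dot z\subseteq U\cup J,\ \dot w-M\dot x-Ex=0\}. \tag{5}$$

The map $\zeta:W\to\mathbb R^J$ is a submersion.

*Proof:* By Lemma 9(a), the history is prescribed by restricting $M$ to a translate of $\mathcal E_t$ and imposing $w-Mx=q$. The spaces $R_t$ and $L_t$ are then fixed, so transversality is an open condition.

It suffices to show that the derivative of $w-Mx$ with respect to $E\in\mathcal E_t$ and $z_U$ alone is onto. Let $y$ be orthogonal to its range. Lemma 9(c) gives $y\in L_t$, and variation of $z_U$ gives $A_Uy=0$. Hence $y=0$. □

Write $W^0=W\cap X_U^0$, which is also a manifold. For $\theta\in W^0$ and $j\in J$, a *$j$-curve at $\theta$ in $W$* is a $C^1$ curve $\gamma_j$ in $W$ with $\gamma_j(0)=\theta$ and $\zeta(\gamma_j(\varepsilon))=\varepsilon e_j$.

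These curves depend on the history. The next lemma transfers inequalities along them to the straight perturbation $\theta+\varepsilon e_j=(M,z+\varepsilon e_j)$, which does not. The queries need not depend continuously on earlier answers.

*Lemma 12:* Let $g_0$ on $X_U^0$ and $g_j$ on $X_U$, $j\in J$, be bounded nonnegative Borel functions. Assume that for every $t\le k$ and every $t$-leaf $W$, almost every $\theta\in W^0$ of depth $t$ satisfies

$$\liminf_{\varepsilon\downarrow0}\sum_{j\in J}g_j(\gamma_j(\varepsilon))\ge g_0(\theta) \tag{6}$$

for all choices of $j$-curves at $\theta$ in $W$. Then, for every integrable $\rho\ge0$ on $X_U^0$,

$$\liminf_{\varepsilon\downarrow0}\int\sum_{j\in J}g_j(\theta+\varepsilon e_j)\rho(\theta)\,d\theta\ge\int g_0(\theta)\rho(\theta)\,d\theta. \tag{7}$$

*Proof:* Let $W$ be a leaf or $X_U$ itself. By a *chart* we mean a $C^1$ diffeomorphism $\Gamma$ from a product $Y\times Z$ onto an open subset of $W$. Here $Y$ is open in a Euclidean space, $Z$ is an open neighborhood of $0$ in $\mathbb R^J$, and the second coordinate is $\zeta$. We prove that, for every chart and every integrable $\rho\ge0$ on $Y$,

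$$\liminf_{\varepsilon\downarrow0}\int_Y\sum_jg_j(\Gamma(y,\varepsilon e_j))\rho(y)\,dy\ge\int_Yg_0(\Gamma(y,0))\rho(y)\,dy. \tag{8}$$

The natural chart of $X_U$ then gives (7).

We first make two reductions. Suppose that $\rho$ vanishes outside a compact set whose image under $\Gamma(\cdot,0)$ lies in a second chart $\tilde\Gamma$. The change of coordinates has the form $(y,\zeta)\mapsto(T(y,\zeta),\zeta)$. Let $\rho_\zeta$ be the density of the image of $\rho\,dy$ under $T(\cdot,\zeta)$. Then $\rho_\zeta\to\rho_0$ in $L^1$ as $\zeta\to0$. This follows from the change of variables formula for continuous $\rho$, and by approximation in $L^1$ for general $\rho$. Since the $g_j$ are bounded, (8) for $(\Gamma,\rho)$ is equivalent to (8) for $(\tilde\Gamma,\rho_0)$.

Moreover, by Fatou's lemma, (8) is preserved under countable sums of weights $\rho$. Inner regularity therefore allows us to split $W^0$ into finitely many Borel sets, work near a point of one of them, and choose the chart freely there.

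Now let $W$ be a $t$-leaf. We use downward induction on $t$. If $\rho$ is carried by the points of depth $t$, then (8) follows from (6) and Fatou's lemma, because $\varepsilon\mapsto\Gamma(y,\varepsilon e_j)$ is a $j$-curve. This settles $t=k$.

For $t<k$, let $C\subseteq W$ be a set obtained by prescribing $\dim R_{t+1}$ and $\dim L_{t+1}$. It remains to treat weights carried by $C$ near a point $\theta_0\in C\cap W^0$ of depth greater than $t$. On $C$, the spaces $R_{t+1}$ and $L_{t+1}$ vary continuously. Hence all points of $C$ near $\theta_0$ have depth greater than $t$. By Lemma 11, their $(t+1)$-leaves have a common codimension $c$ in $W$.

Let $W'$ be the $(t+1)$-leaf through $\theta_0$. By (5) and Lemma 9(b), the derivative of $\varphi$ on $W$ at $\theta_0$ has kernel $T_{\theta_0}W'$. Choose $c$ components of $\varphi$ with independent derivatives there, and denote the resulting map by $a$. Since $\zeta$ is a submersion on $W'$, the map $(a,\zeta)$ is a submersion on $W$ at $\theta_0$. We can therefore use a small chart whose coordinates $(a,y',\zeta)$ range over a box.

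Take $\theta_1\in C$ in this chart, and consider the connected slice $\Pi=\{a=a(\theta_1)\}$. The part of the level set $\{\varphi=\varphi(\theta_1)\}$ inside the chart is a nonempty closed subset of $\Pi$. It lies in $C$, so it is an open part of the $(t+1)$-leaf through $\theta_1$. That leaf has the same dimension as $\Pi$, so the subset is also open in $\Pi$. It is therefore all of $\Pi$.

Thus every slice that meets $C$ is a chart of a $(t+1)$-leaf, with coordinates $(y',\zeta)$. Apply the induction hypothesis on these slices with weights $\rho(a,\cdot)$, and integrate over $a$. Fubini's theorem and Fatou's lemma give (8).

Finally, on $X_U$ the map $(w-Mx,\zeta)$ is a submersion, since $x\ne0$. Use $a=w-Mx$ as the first coordinates of a chart. The slices are charts of $0$-leaves, and the same integration proves (8). □

## V. The Lower Bound

The seed remains fixed in the next two lemmas. For $\theta\in X$ and a pattern $U$, define

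$$\begin{aligned}u_t(\theta,U)&=\dim(R_t+\mathbb Rx)-1+\dim A_U(L_t),\\ v_t(\theta,U)&=\dim B_U(R_t)+\dim A_U(L_t).\end{aligned}$$

These nonnegative integers are nondecreasing in $t$ and in $U$. Furthermore,

$$u_t\le\dim R_t+\dim L_t\le spt. \tag{9}$$

*Lemma 13:* Let $W$ be a $t$-leaf with $t<k$. The following holds for almost every $\theta\in W^0$ that has depth $t$ and a generic matrix, and for all $j$-curves at $\theta$ in $W$. Put $u=u_{t+1}(\theta,U)$ and $v=v_{t+1}(\theta,U)$. On passing from $(\theta,U)$ to $(\gamma_j(\varepsilon),U+j)$, with $\varepsilon>0$ sufficiently small, neither number decreases. In addition, one of the following holds.

(a) Both numbers increase for at least $|J|/2$ indices $j$.

(b) The integer $\kappa=u+1-v$ is nonnegative, and $u$ increases for at least $|J|/2-\kappa$ indices. If $\kappa\ge1$, then $v$ increases for at least $|J|/2$ indices.

*Proof:* By Lemma 9(b), each dimension in the definitions is the rank of a matrix that is continuous on $W$. Such a rank cannot decrease under a small perturbation or an enlargement of $U$.

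Write $R=R_{t+1}$ and $L=L_{t+1}$ at $\theta$. Suppose first that $A_Uy=0$ for some nonzero $y\in L$. By Proposition 4(a), the vector $(M^Ty,y)$ has at most $n-1-|U|<|J|/2$ zero entries in $J$. For every other $j\in J$, we have $\dim A_{U+j}(L)>\dim A_U(L)$. The larger rank persists along $\gamma_j$, which proves (a).

Otherwise $A_U$ is injective on $L$. Since the depth is $t$, we must have $x\in R$. It follows that

$$\kappa=\dim(R\cap\ker B_U).$$

If $\kappa\ge1$, the preceding argument, applied to $B_U$ on $R$, proves the assertion about $v$.

To treat $u$, choose a basis $\xi^1,\dots,\xi^h$ of $R$ among the answer vectors that span it. On $W$, these vectors are $C^1$ functions of $M$ alone. The exterior product

$$\Omega=x\wedge\xi^1\wedge\cdots\wedge\xi^h$$

is a $C^1$ map on $W$ that vanishes at $\theta$. Only finitely many maps $\Omega$ arise in this way on $W$. By Proposition 4(b), we may assume that $d\Omega$ vanishes on $T_\theta W^0$. Hence $d\Omega=\Lambda\circ d\zeta$ at $\theta$, for a linear map $\Lambda$ defined on $\mathbb R^J$.

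If $y\in\ker B_U$, then $(y,My)$ vanishes at the partners of the elements of $U$. Therefore $E=0$, $\dot z=(y,My)$ belongs to the tangent space (5). The answer vectors have zero derivative in this direction, so the derivative of $\Omega$ is

$$y\wedge\xi^1\wedge\cdots\wedge\xi^h.$$

This vanishes only for $y\in R$. Consequently,

$$\operatorname{rank}\Lambda\ge\dim\ker B_U-\kappa\ge n-|U|-\kappa=|J|/2-\kappa.$$

At least this many columns $\Lambda e_j$ are nonzero. For each of them,

$$\Omega(\gamma_j(\varepsilon))=\varepsilon\Lambda e_j+o(\varepsilon)\ne0$$

when $\varepsilon>0$ is small. Thus $\dim(R_{t+1}+\mathbb Rx)$ rises above $h$, and $u$ increases. □

We combine the two ranks into one potential. Fix $\delta\in(0,1)$ and put

$$\lambda=1-\frac\delta4,\qquad K=\left\lceil\frac4\delta\ln\frac4\delta\right\rceil,\qquad \omega=1-\frac{\lambda(1-\lambda)}2.$$

Then $\lambda^K\le\delta/4$. With $d=d(\theta,U)$, define

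$$P(\theta,U)=\begin{cases}\lambda^{u_{d+1}}+\lambda^{v_{d+1}+K},&d<k,\\0,&d=k.\end{cases}$$

We have $0\le P\le2$, and (9) gives

$$P(\theta,U)\ge\lambda^{spk}\qquad\text{whenever }d(\theta,U)<k. \tag{10}$$

*Lemma 14:* Suppose that $|J|\ge16K/\delta$, and let $W$ be a $t$-leaf. For almost every $\theta\in W^0$ that has depth $t$ and a generic matrix, and for all $j$-curves at $\theta$ in $W$,

$$\frac1{|J|}\sum_{j\in J}P(\gamma_j(\varepsilon),U+j)\le\omega P(\theta,U) \tag{11}$$

for all sufficiently small $\varepsilon>0$.

*Proof:* The curves stay in $W$, so the new depths are at least $t$. If $t=k$, both sides vanish.

Let $t<k$, and let $\pi_u,\pi_v$ be the fractions of indices for which $u,v$ increase in Lemma 13. Since the ranks are nondecreasing in time, the left side of (11) is at most

$$P-(1-\lambda)\bigl(\pi_u\lambda^u+\pi_v\lambda^{v+K}\bigr),\qquad P=P(\theta,U).$$

It suffices to prove that

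$$\pi_u\lambda^u+\pi_v\lambda^{v+K}\ge\lambda P/2. \tag{12}$$

This is immediate in case (a). In case (b) there are three possibilities.

- If $\kappa=0$, then $\pi_u\ge1/2$ and $\lambda^{v+K}\le\lambda^KP$. Hence $\lambda^u\ge(1-\lambda^K)P\ge\lambda P$.
- If $1\le\kappa\le2K$, then $\pi_v\ge1/2$ and $\pi_u\ge1/2-2K/|J|\ge\lambda/2$.
- If $\kappa\ge2K+1$, then $\pi_v\ge1/2$ and $u\ge v+2K$. Hence $\lambda^u\le\lambda^KP$ and $\lambda^{v+K}\ge\lambda P$.

Each possibility gives (12). □

We can now prove the main result. Probabilities in its statement refer to the seed.

*Theorem 15:* Let $\bar x\ne0$ be an R-regular solution of LCP$(\bar M,\bar q)$ with $b$ degenerate indices, and let $\mathcal N\subseteq\mathcal N_0$ be any open neighborhood of the data. Let $\delta\in(0,1)$, and suppose that

$$b\ge\frac{32}{\delta^2}\left\lceil\frac4\delta\ln\frac4\delta\right\rceil,\qquad k\le\frac{(1-\delta)b}{2sp}.$$

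Put $\tau=e^{-\delta^2b/32}$. For every $(k,p)$-algorithm on $\mathcal N$, the following hold.

(i) If it outputs an index set, there is an input in $\mathcal N$ on which this is the degenerate set with probability at most $4\tau$.

(ii) If it outputs a vector, there is an input in $\mathcal N$ with a nondegenerate solution on which this is the solution with probability at most $4\tau$.

(iii) If it decides whether the solution is degenerate, there is an input in $\mathcal N$ on which it is correct with probability at most $1/2+2\tau$. This remains true under the promise that there are either no degenerate indices or at least $\delta b/4$.

*Proof:* We construct random pairs $(\theta_f,U_f)$, $0\le f\le b$, independent of the seed. Let $U_0$ be the support of $\bar z$, and let $\theta_0$ be uniform on $X_{U_0}^0$. Given the pair at level $f$, choose $j$ uniformly in $J(U_f)$ and, independently, $\varepsilon$ uniformly in $(0,\varepsilon_f)$. Set

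$$\theta_{f+1}=\theta_f+\varepsilon e_j,\qquad U_{f+1}=U_f+j.$$

The constants $\varepsilon_f\in(0,r)$ will be chosen successively. They depend on the algorithm, but not on its seed.

Conditionally on $U_f=U$, the point $\theta_f$ has a density on $X_U^0$. Its vector $z$ is nonnegative with support $U$, and $x\in V$. Hence $x$ is the solution of its input. The degenerate set is $J(U)\cap\{1,\dots,n\}$, which has $b-f$ elements.

We shall apply Lemma 12 for each seed and each value of $U_f$, and then average using Fatou's lemma. If $\varepsilon_f$ is small enough, the resulting inequality between expectations at levels $f+1$ and $f$ holds up to any prescribed positive error. Below, $\eta$ denotes a total error that can be made arbitrarily small in this way.

Put $l=\lceil\delta b/4\rceil$ and $m=b-l$. We first show that the depth at level $m$ is $k$ with high probability. For $f<m$, we have $|J(U_f)|\ge\delta b/2\ge16K/\delta$. By Lemma 14, Lemma 12 applies to

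$$g_j=\frac{2-P(\cdot,U+j)}{|J|},\qquad g_0=\bigl(2-\omega P(\cdot,U)\bigr)\mathbf 1_{\{M\text{ generic}\}}.$$

The matrix is generic almost surely. After $m$ applications we obtain

$$\mathbb E\,P(\theta_m,U_m)\le2\omega^m+\eta.$$

Since $m\ge\lambda b-1$, $\lambda^2\ge1-\delta/2$ and $(1-\delta)/\lambda\le1-3\delta/4$, we have

$$\omega^m\le\exp\Bigl(-\frac{\delta b}8\Bigl(1-\frac\delta2\Bigr)+\frac18\Bigr),\qquad \lambda^{-spk}\le\exp\Bigl(\frac{\delta b}8\Bigl(1-\frac{3\delta}4\Bigr)\Bigr).$$

Let $\mathcal T_f$ be the event $d(\theta_f,U_f)=k$. As $2e^{1/8}<2.3$, (10) and Markov's inequality give, for sufficiently small $\eta$,

$$\Pr(\mathcal T_m)\ge1-2.3\,\tau. \tag{13}$$

Next we show that the later choices are hidden from the algorithm. Let $o(\theta)$ denote its output. Fix $m'\in\{m,\dots,b\}$ and a Borel function $h_{m'}(o,U)$ with values in $[0,1]$. For $m\le f<m'$, define

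$$h_f(o,U)=\frac1{|J(U)|}\sum_{j\in J(U)}h_{f+1}(o,U+j).$$

Consider the functions

$$g_j=\frac{\mathbf 1_{\{d(\cdot,U+j)=k\}}\,h_{f+1}(o(\cdot),U+j)}{|J|},\qquad g_0=\mathbf 1_{\{d(\cdot,U)=k\}}\,h_f(o(\cdot),U).$$

They satisfy (6). At a point of depth less than $k$, we have $g_0=0$. On a $k$-leaf, the output is constant and the depth remains $k$. Lemma 12 therefore lets us choose $\varepsilon_m,\dots,\varepsilon_{m'-1}$ so that

$$\mathbb E\,h_{m'}(o(\theta_{m'}),U_{m'})\ge\mathbb E\bigl[\mathbf 1_{\mathcal T_m}h_m(o(\theta_m),U_m)\bigr]-\eta. \tag{14}$$

For (i), take $m'=m+\lfloor l/2\rfloor$, and let $h_{m'}$ indicate that $o\ne J(U)\cap\{1,\dots,n\}$. Given $U_m$, the final degenerate set is uniform among $\binom l{\lfloor l/2\rfloor}\ge2^{\lfloor l/2\rfloor}$ sets. Thus

$$h_m\ge1-\sqrt2\,2^{-\delta b/8}\ge1-\sqrt2\,\tau.$$

By (13) and (14), the probability of success at level $m'$ is at most $(2.3+\sqrt2)\tau+\eta\le4\tau$.

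For (ii), take $m'=b$, and let $h_b$ indicate that the support of $o$ differs from $U\cap\{1,\dots,n\}$. Given $U_m$, this set has $2^l$ equally likely values. Thus $h_m\ge1-2^{-l}\ge1-\tau$, and the probability of success at level $b$ is at most $4\tau$. All solutions at this level are nondegenerate.

For (iii), take $m'=b$, and let $h_b$ indicate the output "degenerate". By (14), the probability of error at level $b$ is at least

$$\Pr\bigl(\mathcal T_m,\ o(\theta_m)=\text{degenerate}\bigr)-\eta.$$

At level $m$ there are $l$ degenerate indices, so the opposite output is wrong. The two error probabilities therefore sum to at least $1-2.3\tau-\eta$. One of them is at least $1/2-2\tau$.

In each case the input is independent of the seed. Hence some fixed input satisfies the asserted bound. □

*Corollary 16:* In the general case, let $p=1$ and let $\mathcal N$ be sufficiently small. Consider any of the three tasks in Theorem 15. The least number of queries that achieves success probability at least $2/3$ on every input in $\mathcal N$ is

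$$\bigl(1/2+o(1)\bigr)\,b\qquad(b\to\infty).$$

The term $o(1)$ is bounded in absolute value by a function of $b$ alone.

*Proof:* Combine Theorems 7 and 15 for each fixed $\delta$. The vector $z(M,q)$ determines both the solution and its degenerate set. □

## VI. Applications

*The semismooth active-set method.* For affine $F$, each iteration of the method in [2] uses a bounded number of queries of width at most two. Its two reduced systems are regularized normal equations, and its line search needs only the product of $M$ with the search direction. Theorem 15 therefore gives an absolute constant $c>0$ with the following property. For large $b$ and any prescribed iteration number at most $cb$, every neighborhood of the reference problem contains an input on which the estimate of $\beta$ at that iteration is wrong. This holds even when the method starts at $\bar x$. Changing the identification function, or replacing the adjustment step by another regular system of bounded width, cannot remove this obstruction.

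*Well-conditioned quadratic programs.* Take $\bar M=I$ and $\bar q=-e_1$, so that $b=n-1$. In the symmetric case, the nearby problems are the optimality conditions of

$$\min\{\tfrac12x^TMx+q^Tx\mid x\ge0\}.$$

Their exact solution with success probability $2/3$ requires $(1-o(1))n/(4p)$ queries in the worst case. This remains true however close the condition number is required to be to one. Reading the whole matrix takes $\lceil n/p\rceil$ queries.

*Linear programs.* For the same reference problem, consider

$$\min\Bigl\{\sum_{i=1}^n(x_i+w_i)\ \Big|\ w-Mx=q,\ x\ge0,\ w\ge0\Bigr\}. \tag{15}$$

At $M=I$, every complementary basis has all nonbasic reduced costs equal to $2$. These costs stay positive for $M$ near $I$. The solution of the LCP is therefore the unique optimal point of (15). In the general case, solving (15) exactly with success probability $2/3$ requires $(1-o(1))n/(2p)$ queries in the worst case. An exact point of the primal-dual central path is a regular query of width two, so the bound also covers methods that obtain such points in one step.

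*The role of small components.* The hard inputs have nonzero components at rapidly decreasing scales, chosen for the given algorithm. This dependence is unavoidable for identification in our model. Suppose that $M$ is near $I$ and a positive lower bound on the nonzero components of $z(M,q)$ is supplied. The solution of (3) tends uniformly to the solution of the LCP as $\mu\to0$, so one query with sufficiently small $\mu$ identifies $\beta$. For the same reason, our results do not conflict with complexity bounds that depend on a target accuracy or on the bit length of the data.

## VII. Conclusion

Near a nonzero R-regular solution with $b$ degenerate indices, and under general perturbations of the data, exact identification takes $(1/2+o(1))b$ regular $C^1$ systems of width one in the worst case. Linear active-set systems with a random initial basis attain this number, and they produce the solution as well. Wider systems and symmetry still leave a lower bound of order $b/p$.

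The best constant remains open for $p\ge2$ and for symmetric matrices. Our proof uses dense perturbations of $M$, so the corresponding question for a prescribed sparsity pattern also remains open.
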